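# The price of normally distributed likelihood functions in compositional discriminant analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compositional discriminant analysis (CDA) trains an invertible map so that the likelihood function over $D$ classes follows a normal distribution compatible with calibration. We ask how much evidence it reports when no such map exists, given unlimited data and an unrestricted flow. If the Bayes classifier has perplexity $K$, CDA is asymptotically guaranteed to report a fraction $1/K$ of the mutual information. This fraction is optimal for every fixed integer $K\ge2$. The largest possible excess cross-entropy is $\log D-\log\log D-1+o(1)$, almost the whole entropy of the label. For exchangeable classes, it falls to $(1/4+o(1))\log D$. In the extremal examples the loss is, to first order, a calibration loss. Finally, we give explicit problems on which the available evidence diverges while the reported evidence vanishes, even after the best affine recalibration.

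## 1 Introduction

A likelihood function is calibrated when it can be inserted into Bayes' rule at face value. With two hypotheses, this ties together the distributions of the log-likelihood-ratio. If one is normal, so is the other, and their means are plus and minus half their common variance (Good, 1985; van Leeuwen and Brümmer, 2013).

Noé et al. (2025) proved the analogue for $D$ hypotheses. They represent a likelihood function by its isometric-log-ratio coordinates (ILRL), and show that the distributions of a normal, calibrated ILRL are determined by one covariance matrix $\Sigma$. Their compositional discriminant analysis uses these distributions as the target of a normalizing flow trained by maximum likelihood.

As they point out, this presupposes that a single diffeomorphism can bring every class to its target. On a two-class example where the assumption fails, they nevertheless observe good calibration. Hence the question: *how much of the available evidence does a perfectly trained CDA report on arbitrary data?*

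Poor classification by likelihood-trained flows has been observed before. Fetaya et al. (2020) note that ignoring the labels costs at most $\log D$, which is small beside the cost of modeling an image, and Ardizzone et al. (2020) reweight the objective. That explanation concerns flows that struggle to model the data. Here every diffeomorphism is allowed, so any loss comes from the normal reference distribution and the likelihood criterion.

Section 2 defines the reported evidence. Section 3 bounds it from below and Section 4 from above. Section 5 shows that the bounds meet, and Section 6 applies them to recalibration. Proofs are in the appendices. The paper makes four contributions:

- a guarantee on the reported evidence that needs no normality assumption;
- an upper bound, independent of the dimension, in terms of the entropy of the true likelihood function and the maximal correlation;
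- the exact asymptotic worst case for a given Bayes perplexity, for exchangeable classes, and for all problems;
- an explicit family on which CDA reports asymptotically nothing, with or without affine recalibration.

## 2 From the available evidence to the reported evidence

Let $D\ge3$ and $d\ge D-1$. Logarithms are natural, and $L=\log D$. We write $\gamma$ for the standard normal distribution on $\mathbb R^d$ and $\varphi$ for its density.

A *problem* consists of a label $Y$, uniform on $\{1,\dots,D\}$, and an observation $X\in\mathbb R^d$ with class densities $f_1,\dots,f_D$. We assume that their average $f$ is smooth and positive. The true likelihood function, normalized to lie on the simplex, is
$$p(x)=\frac{(f_1(x),\dots,f_D(x))}{Df(x)}.$$
It is also the posterior distribution. The *Bayes perplexity* and the *available evidence* are
$$K=e^{H(Y\mid X)},\qquad I=I(X;Y)=L-\log K.$$

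A *fit* consists of a $C^1$ diffeomorphism $T$ of $\mathbb R^d$ and affinely independent points $m_1,\dots,m_D$. Its class densities and normalized likelihood function are
$$\hat f_i(x)=\varphi(T(x)-m_i)\,|\det\nabla T(x)|,\qquad q_i(x)=\frac{\hat f_i(x)}{\sum_j\hat f_j(x)}.$$

These are exactly the CDA models. Whitening the base space of a CDA gives a fit. Conversely, the ILRL $\ell=\operatorname{ilr}(q)$ of a fit is an affine function of $T(x)$ of rank $D-1$. Under the model it is normal and calibrated, so it has the distributions of Noé et al. (2025, Section 4.1). The orthogonal directions supply the residual.

**Definition 1.** The *reported evidence* and the *training score* of a fit are
$$J=\mathbb E\log\big(Dq_Y(X)\big),\qquad G=\mathbb E\log\frac{\hat f_Y(X)}{f(X)}.$$
Let $G^*$ be the supremum of $G$ over all fits. A fit is *$\varepsilon$-trained* if $G\ge G^*-\varepsilon$.

Up to a constant, $G$ is the population log-likelihood that CDA maximizes. The cross-entropy $C_{mc}$ by which CDA is evaluated equals $L-J$. Writing $\hat f$ for the average of the $\hat f_i$, we have $J-G=D_{KL}(f\Vert\hat f)$ and $I-J=\mathbb E\,D_{KL}(p(X)\Vert q(X))$. Therefore
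$$G\le J\le I.\tag{1}$$

The excess cross-entropy has the usual decomposition (Bröcker, 2009):
$$I-J=\underbrace{I-I(Y;\ell)}_{\text{discrimination loss}}+\underbrace{I(Y;\ell)-J}_{\text{calibration loss}}.$$
The second term vanishes exactly when $\ell$ is calibrated.

**Remark:** Any finite variable $V$, jointly distributed with a uniform label, defines a problem. Take $X\sim\gamma$, cut its first coordinate into intervals with the probabilities of $V$, and draw $Y$ according to the interval. All our examples are built this way.

## 3 The evidence that is always reported

Let $M_n$ be the expected maximum of $n$ independent standard normal variables. We use the classical fact that $M_n-\sqrt{2\log n}\to0$.

**Theorem 2.** *For every problem and every integer $n\ge2$,*
$$G^*\ge\frac{M_n^2}{2K}\Big(1-\sqrt{2ne^{-I}}\Big)_+^2 .$$
*In particular $G^*\ge0$, and $G^*\ge(1-o(1))\,I/K$ as $I\to\infty$, uniformly over all problems.*

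By (1), an $\varepsilon$-trained fit reports at least this amount minus $\varepsilon$. Thus, if the Bayes classifier hesitates between $K$ classes, about one $K$th of the evidence is guaranteed.

The guarantee can be much better when the classes play identical roles. Call a problem *exchangeable* if the distribution of $p(X)$ is invariant under all permutations of the coordinates.

**Theorem 3.** *There is a universal constant $C$ such that every exchangeable problem satisfies*
$$G^*\ge I^2/L-C\sqrt L .$$

Both proofs, in Appendix A, couple the true likelihood function with a normal vector so that their inner product is large. For general distributions, the best such correlation is known up to universal factors (Liu, 2025). We need the exact constant, and obtain it from explicit couplings.

## 4 The evidence that cannot be reported

Suppose that $U=p(X)$ takes finitely many values, and let $H$ be its entropy as a discrete random variable. Let $\rho\in(0,1)$ be an upper bound on the *maximal correlation* of $U$ and $Y$, meaning that
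$$\operatorname{Var}\mathbb E[\psi(U)\mid Y]\le\rho^2\operatorname{Var}\psi(U)\quad\text{for all }\psi.\tag{2}$$
The two conditional expectations are adjoint operators, so exchanging $U$ and $Y$ gives an equivalent condition.

**Theorem 4.** *Every fit satisfies $G\le\rho^2H$. Every $\varepsilon$-trained fit satisfies*
$$J\le B+\sqrt{2\varepsilon B},\qquad B=\frac{2\rho^2(H+\varepsilon)}{1-\rho^2}.$$

The reason is geometric. Each value of $U$ occupies a region of the base space, whose center can lie at distance up to about $\sqrt{2H}$ from the origin before the likelihood suffers. A class mean is an average of these centers, and averaging shrinks them by a factor $\rho$. Moving the regions further out costs more than the resulting separation of the classes earns.

The closest earlier bound we know is that of Painsky and Tishby (2018). They bound the jointly Gaussian part of a dependence through its non-linear canonical correlations $\rho_j$. With $D-1$ components, the resulting quantity is
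$$-\tfrac12\sum_j\log(1-\rho_j^2)\ \ge\ \tfrac12\sum_j\rho_j^2\ \ge\ \tfrac12(e^I-1).$$
It exceeds $I$ whenever $I\ge2$, and then detects no loss. Theorem 4 involves only the largest correlation. Mutual information itself need not contract by the factor $\rho^2$ (Anantharam et al., 2013), and our examples exploit this difference.

For small $\rho$, Theorem 4 leaves a factor of about two between $G$ and $J$. This factor disappears when the bound on $G$ is nearly attained.

**Lemma 5.** *Consider a sequence of problems and fits with $G\sim\rho^2H$. Suppose that either*

*(a) $\rho^2$ has a limit in $(0,1)$, or*

*(b) $\rho\to0$ and $\rho^2H\to1$.*

*Then $J\sim\rho^2H$, and the discrimination loss is $o(H)$.*

Appendix B proves Theorem 4, and Appendix C proves Lemma 5.

## 5 The worst case

We now give two families on which the bounds meet.

**Example: shortlists.** The observation reveals a list of $K$ equally likely classes. Appendix D shows that, for $2\le K\le\lceil L\rceil$, one can choose $D\lceil L^5\rceil$ lists so that
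$$I=L-\log K,\qquad H\le L+\log\lceil L^5\rceil,\qquad \rho^2=K^{-1}+L^{-2}.\tag{3}$$
Each class can be confused with only polylogarithmically many others, but the confusions form an expander.

**Example: erasures.** The observation reveals the class with probability $\alpha\in(0,1)$, and otherwise reveals nothing. This problem is exchangeable. For centered $\psi$, the variable $\mathbb E[\psi(Y)\mid U]$ equals $\psi(Y)$ when the class is revealed and zero otherwise. Hence
$$I=\alpha L,\qquad H\le\alpha L+\log2,\qquad\rho^2=\alpha.\tag{4}$$

**Theorem 6.** *Let $D\to\infty$, with any dimensions $d\ge D-1$ and any positive tolerances $\varepsilon\to0$. Each inequality below holds for all $\varepsilon$-trained fits, uniformly over the problems indicated. For each, there are problems of that kind on which every $\varepsilon$-trained fit gives equality.*

*(i) If the Bayes perplexity is a fixed integer $K\ge2$, then*
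$$J\ge\big(1/K+o(1)\big)\log D .$$

*(ii) For arbitrary problems,*
$$I-J\le\log D-\log\log D-1+o(1).$$

*(iii) For exchangeable problems with $I=\alpha\log D$ and fixed $\alpha\in(0,1)$, we have $J\ge(\alpha^2+o(1))\log D$. For all exchangeable problems,*
$$I-J\le\big(1/4+o(1)\big)\log D .$$

*On these extremal problems, the discrimination loss is $o(\log D)$.*

For instance, take $K=2$. Every observation narrows the label down to two candidates, yet a perfectly trained CDA can have perplexity $e^{C_{mc}}=D^{1/2+o(1)}$. In the extremal case of (ii), the ILRL contains $(1-o(1))\log D$ nats about the label. Taken at face value, it reports $1+o(1)$.

The proof, in Appendix D, also gives the three parts with $G^*$ in place of $J$. Since
$$I-G^*=\inf_{\text{fits}}\ \frac1D\sum_iD_{KL}(f_i\Vert\hat f_i),$$
it determines how far a problem can lie from the whole CDA family.

**Remark:** The Aitchison geometry excludes zero likelihoods. They can be removed from both examples by replacing $p_i$ with $(1-D^{-1})p_i+D^{-2}$. This increases neither $H$ nor $\rho$, and changes $I$ by $o(1)$. The asymptotics are therefore the same.

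## 6 Application: affine recalibration

A miscalibrated classifier is commonly corrected by temperature or matrix scaling (Guo et al., 2017). Applied to the ILRL, these give a softmax of affine functions of $T(x)$. Let $J_{\rm aff}$ be the supremum of the evidence reported by all such softmax classifiers. They may use the residual as well as the ILRL.

**Example: projective planes.** Let $r$ be a prime power. The classes are the $D=r^2+r+1$ points of the projective plane over $\mathbb F_r$, and the observation reveals a uniform line through the class. Then $K=r+1$, $I\sim L/2$ and $H=L$.

The incidence matrix $A$ satisfies $AA^T=r\,\mathrm{Id}+\mathbf 1\mathbf 1^T$, so $\rho^2=r/(r+1)^2$. Theorem 4 applies with
$$B=2r(L+\varepsilon)/D.\tag{5}$$
For $r=31$, there are 993 classes and $I>3.43$. Every $10^{-3}$-trained fit has $J<0.47$. Its perplexity exceeds 620, against 32 for the Bayes classifier.

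**Theorem 7.** *For projective planes, as $r\to\infty$ and $\varepsilon\to0$, every $\varepsilon$-trained fit satisfies*
$$J_{\rm aff}=O\big((\log D)^2/\sqrt D\big).$$

The available evidence thus diverges, while the advantage of the best affine recalibration over the uniform prior tends to zero. See Appendix E for the proof.

## 7 Conclusion and perspectives

The normal reference distribution is calibrated, but training towards it can leave almost all the evidence unreported. The guaranteed fraction is the inverse of the Bayes perplexity, and sparse, expanding confusions attain it. Exchangeability limits the loss to a quarter of the label entropy.

These results concern population likelihood, equal priors and many classes. They are consistent with the good behavior that Noé et al. (2025) observe with at most ten classes. They show that, in the worst case, larger flows and more data do not remove the loss.

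Our upper bounds use the shared covariance matrix, which calibration forces on a normal ILRL. We do not know the worst case for class-dependent covariances or for several Gaussian components per class.

## Appendix A. The lower bounds

We use two published results.

- Any two smooth positive probability densities on $\mathbb R^d$ are related by a diffeomorphism. This is a special case of Greene and Shiohama (1979).
- For $d\ge2$, every measure-preserving Borel map of $[0,1]^d$ is an $L^1$ limit of measure-preserving diffeomorphisms of the cube (Brenier and Gangbo, 2003).

**Lemma 8.** *Let $P$ have the distribution of $p(X)$, and let $N$ be standard normal in $\mathbb R^D$. For any coupling of the two, with $b=\mathbb E\langle P,N\rangle$, we have $G^*\ge b_+^2/2$.*

**Proof.** By the first result, we may assume $X\sim\gamma$. Choose a regular simplex $s_1,\dots,s_D\in\mathbb R^d$ with $\langle s_i,s_j\rangle=\mathbf 1_{i=j}-1/D$. Adding independent normal coordinates if needed, construct $Z^0\sim\gamma$ with
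$$\langle s_i,Z^0\rangle=N_i-\frac1D\sum_jN_j .$$
Then $\mathbb E\sum_iP_i\langle s_i,Z^0\rangle=b$.

Partition the simplex into finitely many Borel cells of diameter at most $\eta$. For each cell $Q$ of positive probability, the distribution of $X$ given $p(X)\in Q$ has no atoms. A Borel map therefore sends it to the distribution of $Z^0$ given $P\in Q$. Together, these maps form a $\gamma$-preserving map $S$. Replacing $p(X)$ and $P$ by a representative of their cell shows that
$$\big|\mathbb E\langle s_Y,S(X)\rangle-b\big|\le2\eta\sqrt d .$$

Apply the second result after transforming each coordinate by the normal distribution function. It gives $\gamma$-preserving diffeomorphisms $T_k$ with $T_k(X)\to S(X)$ in probability. All these variables have distribution $\gamma$, so the convergence also holds in $L^1$.

For $t>0$, the fit with map $T_k$ and means $ts_i$ has
$$G=t\,\mathbb E\langle s_Y,T_k(X)\rangle-\tfrac12t^2(1-1/D).$$
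Letting $k\to\infty$ and then $\eta\to0$ gives $G^*\ge tb-t^2/2$. Take the supremum over $t$. ∎

**Proof of Theorem 2.** Draw $P^1,\dots,P^n$ independently with the distribution of $p(X)$. Define
$$w^a_i=P^a_i\,\mathbf 1\{P_i^a>P_i^k\text{ for all }k\ne a\}.$$
The vectors $w^a$ have disjoint supports. Each discarded coordinate satisfies $(P_i^a)^2\le\sum_{k\ne a}P_i^aP_i^k$. Since $\mathbb EP_i^a=1/D$,
$$\mathbb E|P^a-w^a|^2\le(n-1)/D.\tag{6}$$

Work in $\mathbb R^{D+n}$. Put $u_a=w^a/|w^a|$ if $w^a\ne0$, and otherwise let $u_a$ be the $(D+a)$th basis vector. The $u_a$ are orthonormal. Draw an independent standard normal vector $N$, and let $a^*$ maximize $\langle u_a,N\rangle$.

Given $P^1,\dots,P^n$, the index $a^*$ is uniform. Hence $P=P^{a^*}$ has the distribution of $p(X)$. By symmetry,
$$\mathbb E[N\mid P^1,\dots,P^n,\ a^*=a]=M_n\Big(u_a-\frac1{n-1}\sum_{k\ne a}u_k\Big).$$
Moreover,
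$$\langle P^a,u_a\rangle=|w^a|\ge|P^a|-|P^a-w^a|,\qquad\Big\langle P^a,\sum_{k\ne a}u_k\Big\rangle\le\sqrt{n-1}\,|P^a-w^a|.$$
Using (6) and $\sqrt{n-1}+1\le\sqrt{2n}$, we obtain
$$\mathbb E\langle P,N\rangle\ge M_n\Big(\mathbb E|P|-\sqrt{2n/D}\Big).$$

Jensen's inequality gives $|P|^2\ge\exp(\sum_iP_i\log P_i)$, and then $\mathbb E|P|\ge K^{-1/2}$. Apply Lemma 8 to the first $D$ coordinates of $N$, and use $D=Ke^I$. For the asymptotic statement, take $n=\lfloor e^I/I\rfloor$. ∎

**Proof of Theorem 3.** Draw $p(X)$ and a standard normal $N\in\mathbb R^D$ independently. Let $P$ be $p(X)$ rearranged in the same order as $N$. By exchangeability, $P$ has the distribution of $p(X)$.

Write $P_{(1)}\ge\dots\ge P_{(D)}$ for its coordinates and set $P_{(D+1)}=0$. The vector $P$ is a mixture of the uniform distributions on its $k$ largest coordinates, with weights $\omega_k=k(P_{(k)}-P_{(k+1)})$. These weights are independent of $N$. Concavity of entropy gives $\mathbb E\sum_k\omega_k\log k\le\log K$, so
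$$\mathbb E\sum_k\omega_k\log(D/k)\ge I.$$

The average of the $k$ largest coordinates of $N$ is at least the average of the maxima of $k$ disjoint blocks of size $\lfloor D/k\rfloor$. For a universal $C_0$, its expectation is therefore at least
$$M_{\lfloor D/k\rfloor}\ge\sqrt{2\log(D/k)}-C_0\ge\sqrt{2/L}\,\log(D/k)-C_0 .$$
Thus $\mathbb E\langle P,N\rangle\ge\sqrt{2/L}\,I-C_0$. Since $I\le L$, Lemma 8 gives $G^*\ge I^2/L-C_0\sqrt{2L}$. ∎

## Appendix B. The upper bound

We first fix notation for the remaining appendices. Consider a fit with $G>-\infty$, and let $Z=T(X)$. Under each class, $Z$ has finite divergence from a normal distribution, and hence a finite second moment. Translating $T$ and the means together, we may assume $\mathbb EZ=0$. Put
$$c_i=\mathbb E[Z\mid Y=i],\qquad v_U=\mathbb E[Z\mid U],$$
$$\kappa=D_{KL}(P_Z\Vert\gamma),\qquad\tau=\mathbb E\,D_{KL}\big(P_{Z\mid U}\Vert\mathcal N(v_U,\mathrm{Id})\big).$$
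Write $\|m\|^2=\mathbb E|m_Y|^2$, and likewise for $c$ and $v$. Define the convex function
$$\Lambda(z)=\log\frac1D\sum_i e^{\langle m_i,z\rangle-|m_i|^2/2}.$$
The mixture of the $\mathcal N(m_i,\mathrm{Id})$ has density $e^\Lambda\varphi$. A change of variables gives
$$G=\tfrac12\|c\|^2-\tfrac12\|m-c\|^2-\kappa,\qquad J=G+\kappa-\mathbb E\Lambda(Z).\tag{7}$$
By Jensen's inequality,
$$\Lambda(z)\ge\langle\mathbb Em_Y,z\rangle-\tfrac12\|m\|^2.\tag{8}$$

**Proof of Theorem 4.** Computing $\mathbb E\,D_{KL}(P_{Z\mid U}\Vert\gamma)$ in two ways gives
$$I(U;Z)+\kappa=\tfrac12\|v\|^2+\tau.$$
The variables $Y$ and $X$ are independent given $U$, so $c_Y=\mathbb E[v_U\mid Y]$. Applying (2) to each coordinate,
$$\tfrac12\|c\|^2\le\rho^2\big(I(U;Z)+\kappa-\tau\big).\tag{9}$$
Substitution in (7) yields
$$G+\tfrac12\|m-c\|^2+(1-\rho^2)\kappa+\rho^2\tau\ \le\ \rho^2I(U;Z)\ \le\ \rho^2H.\tag{10}$$
This proves the first claim.

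For an $\varepsilon$-trained fit, $G\ge-\varepsilon$ by Theorem 2. Equations (7) and (9) then give
$$\kappa\le\tfrac12\|c\|^2+\varepsilon,\qquad\|c\|^2\le B.\tag{11}$$
Affinely independent means can be chosen arbitrarily close to $c$. By (7), near-optimality therefore forces $\|m-c\|^2\le2\varepsilon$. Finally, (7) and (8) give
$$J\le\mathbb E\langle m_Y,c_Y\rangle\le\|c\|^2+\|c\|\,\|m-c\|\le B+\sqrt{2\varepsilon B}.\qquad∎$$

## Appendix C. Fits that nearly attain the upper bound

We use the inequality of Talagrand (1996): a random vector $W$ can be coupled with $N\sim\gamma$ so that $\mathbb E|W-N|^2\le2D_{KL}(P_W\Vert\gamma)$.

**Proof of Lemma 5.** Put $\Gamma=\rho^2H$. By (10), each of $\|m-c\|^2$, $\kappa$ and $\rho^2\tau$ is $o(\Gamma)$. By (9), $\|c\|^2$ and $\|m\|^2$ are $O(\Gamma)$. In view of (1) and (7), the claim $J\sim\Gamma$ follows once we show
$$\mathbb E\Lambda(Z)\ge-o(\Gamma).$$

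*Case (a).* Here $\tau=o(\Gamma)$. Given $(U,Y)$, draw $(Z-v_U,N)$ from Talagrand's coupling, chosen as a function of $U$ only. Then $N\sim\gamma$ is independent of $(U,Y)$, and $\mathbb E|Z-v_U-N|^2\le2\tau$.

The vector $Z'=m_Y+N$ has density $e^\Lambda\varphi$. Consequently,
$$\mathbb E\Lambda(Z')=D_{KL}(P_{Z'}\Vert\gamma)\ge0,\qquad\nabla\Lambda(Z')=\mathbb E[m_Y\mid Z'].$$
In particular, $\mathbb E|\nabla\Lambda(Z')|^2\le\|m\|^2$. Convexity gives $\Lambda(Z)\ge\Lambda(Z')+\langle\nabla\Lambda(Z'),Z-Z'\rangle$, where
$$Z-Z'=(Z-v_U-N)+(v_U-c_Y)+(c_Y-m_Y).$$
The middle term has mean zero given $(Y,N)$. Applying Cauchy–Schwarz to the other two,
$$\mathbb E\Lambda(Z)\ge-\|m\|\big(\sqrt{2\tau}+\|m-c\|\big)=-o(\Gamma).$$

*Case (b).* Here $\kappa\to0$, $\|m-c\|\to0$, and $\|m\|$ is bounded. For a unit vector $\theta$, Talagrand's inequality gives $\mathbb E\langle\theta,Z\rangle^2\le(1+\sqrt{2\kappa})^2$. By (2),
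$$\mathbb E\langle\theta,c_Y\rangle^2\le\rho^2(1+\sqrt{2\kappa})^2.$$
Let $Y'$ be an independent copy of $Y$. It follows that $\mathbb E\langle c_Y,c_{Y'}\rangle^2\to0$, and hence that $\eta=\mathbb E|\langle m_Y,m_{Y'}\rangle|\to0$.

Choose $t\to\infty$ so slowly that $e^{t^2}\eta\to0$, and set
$$W(z)=\frac1D\sum_{|m_i|\le t}e^{\langle m_i,z\rangle-|m_i|^2/2}\le e^{\Lambda(z)}.$$
Under $\gamma$, the mean of $W$ lies between $1-\|m\|^2/t^2$ and $1$. Its variance is
$$\frac1{D^2}\sum_{|m_i|,|m_j|\le t}\big(e^{\langle m_i,m_j\rangle}-1\big)\le e^{t^2}\eta.$$
So $W\to1$ in probability under $\gamma$, and also under $P_Z$ by Pinsker's inequality. The negative part of $\Lambda(Z)$ thus tends to zero in probability. By (8) it is bounded in $L^2$, so its expectation tends to zero.

*The discrimination loss.* Let $Z_\parallel$ be the projection of $Z$ on the span of the differences $m_i-m_j$. It is in affine bijection with $\ell$. All the means have the same orthogonal component. By the chain rule for divergences, replacing $Z$ and the means by their projections can therefore only increase $G$.

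The proof of (10) applies to these projections and gives $G\le\rho^2I(U;\ell)$. Hence
$$I-I(Y;\ell)\le H(U\mid\ell)\le H-G/\rho^2=o(H).\qquad∎$$

## Appendix D. The shortlists and the worst case

**Construction of the shortlists.** We follow the random Cayley graph argument of Alon and Roichman (1994). Identify the classes with $\mathbb Z_D$, put $R=\lceil L^5\rceil$, and take subsets $A_1,\dots,A_R$ of size $K$. Let $V=(s,j)$ be uniform on $\mathbb Z_D\times\{1,\dots,R\}$, and let $Y$ be uniform on $s+A_j$. Then $Y$ is uniform, $I=L-\log K$, and $H\le\log(DR)$.

Expand a centered function in characters as $\psi=\sum_{\chi\ne1}\hat\psi(\chi)\chi$. Then
$$\operatorname{Var}\mathbb E[\psi(Y)\mid V]=\sum_{\chi\ne1}|\hat\psi(\chi)|^2\lambda_\chi,\qquad\lambda_\chi=\frac1R\sum_j\Big|\frac1K\sum_{a\in A_j}\chi(a)\Big|^2 .$$

Choose the $A_j$ independently and uniformly. For a uniform pair of distinct elements, $\mathbb E\chi(a-a')=-1/(D-1)$. Each squared modulus above therefore lies in $[0,1]$ and has mean at most $1/K$. Hoeffding's inequality gives
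$$\mathbb P\big(\lambda_\chi>K^{-1}+L^{-2}\big)\le e^{-2R/L^4}\le D^{-2}.$$
Some choice thus works for all $D-1$ characters. Since $\mathbb E[\psi(Y)\mid V]=\mathbb E[\psi(Y)\mid U]$, this proves (3).

**Proof of Theorem 6.** On the shortlists, Theorem 2, Theorem 4 and (3) give
$$(1-o(1))L/K\le G\le\rho^2H\le(1+o(1))L/K\tag{12}$$
for every $\varepsilon$-trained fit.

*(i)* The inequality follows from Theorem 2 and (1). Equality on the shortlists follows from (12) and Lemma 5(a).

*(ii)* We have $I-J\le L-(\log K+G^*)+\varepsilon$. If $K\ge eL$, the bound follows from $G^*\ge0$. Otherwise $I\sim L$ uniformly. Theorem 2 and the inequality $\log K+x/K\ge\log x+1$ then give
$$\log K+G^*\ge\log K+(1-o(1))L/K\ge\log L+1-o(1).$$
For equality, take shortlists with $K=\lceil L\rceil$. By (12) and Lemma 5(b), $J\to1$, while $I=L-\log L+o(1)$.

*(iii)* The inequalities follow from Theorem 3, (1), and $I-I^2/L\le L/4$. On erasures, Theorems 3 and 4 and (4) give $G\sim\rho^2H\sim\alpha^2L$. Lemma 5(a) gives $J\sim\alpha^2L$. The choice $\alpha=1/2$ attains the constant $1/4$.

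In every example $H=O(L)$, so the last assertion follows from Lemma 5. ∎

## Appendix E. Affine recalibration

**Proof of Theorem 7.** By (5) and (11), $\|c\|^2=O(L/\sqrt D)$ and $\kappa\to0$. Let
$$F=\{i:|c_i|\le1/8\},\qquad\beta=\mathbb P(Y\notin F)\le64\|c\|^2.$$
For large $r$, we have $\beta+\sqrt{\kappa/2}\le0.06$. Write $\operatorname{av}$ for the average over $j\in F$.

Take any scores $u_j(z)=\langle a_j,z\rangle+b_j$. Subtracting a common affine function leaves the softmax unchanged, so we may assume $\operatorname{av}u_j\equiv0$. In particular $\operatorname{av}b_j=0$, and
$$\mathbb E[\mathbf 1_{Y\in F}\,u_Y(Z)]=(1-\beta)\operatorname{av}\langle a_j,c_j\rangle\le\operatorname{av}|a_j||c_j|.\tag{13}$$

Under $\gamma$, the event $|u_j|\ge|a_j|$ has probability at least $0.31$, whatever $b_j$ is. Pinsker's inequality then gives
$$\mathbb E[\mathbf 1_{Y\in F}\,|u_j(Z)|]\ge|a_j|/4.\tag{14}$$

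Fix $z$ and set $\sigma_j=4|c_j|\operatorname{sign}u_j(z)$, which lies in $[-\frac12,\frac12]$ for $j\in F$. The weights $(1+\sigma_j-\operatorname{av}\sigma)/|F|$ form a probability vector. Its divergence from the uniform distribution on $F$ is at most its $\chi^2$ divergence, and hence at most $\operatorname{av}\sigma_j^2$. The Gibbs variational inequality gives
$$\log\operatorname{av}e^{u_j(z)}\ge\operatorname{av}\big(4|c_j||u_j(z)|-16|c_j|^2\big).$$
Combining this with (13) and (14),
$$\mathbb E\Big[\mathbf 1_{Y\in F}\Big(u_Y(Z)-\log\operatorname{av}e^{u_j(Z)}\Big)\Big]\le16(1-\beta)\operatorname{av}|c_j|^2\le16\|c\|^2.$$

The evidence reported by the softmax is the expectation of $u_Y-\log(D^{-1}\sum_je^{u_j})$. When $Y\notin F$, this quantity is at most $L$. When $Y\in F$, use $D^{-1}\sum_je^{u_j}\ge(1-\beta)\operatorname{av}e^{u_j}$. Since $-(1-\beta)\log(1-\beta)\le\beta$,
$$J_{\rm aff}\le\beta(L+1)+16\|c\|^2\le(64L+80)\|c\|^2=O(L^2/\sqrt D).\qquad∎$$
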